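# Learning a Unitary Transformation without a Group: The Cost of Parallel Storage and Classical Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** To learn a unitary drawn uniformly from a group, it is optimal to call the examples in parallel and then measure the memory. We determine how many extra examples these simplifications can cost without a group. For every prior in dimension $d$, a machine with $N$ examples and average infidelity at most $\varepsilon$ can be matched to within $\delta$ using $O(N(\varepsilon+\delta)\delta^{-2}\log d)$ examples. Each example is tested separately on a random input, and the classical record selects the channel to be applied. If $N\ge2$, $\delta\le\varepsilon/16$ and $d$ exceeds a fixed power of $N/\delta$, some priors require this many examples even for entangled parallel storage with coherent retrieval. For worst-case diamond-norm error the costs are much larger. Measuring the memory costs a factor $O(d)$, at the expense of multiplying the error by four and adding an arbitrarily small constant. At constant error, some sets of unitaries can be learned from $O(1)$ examples, but need $\Omega(d)$ with a classical memory and $\Omega(d^2)$ if the storage is also parallel. Both separations are the largest possible.

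## I. Introduction

A black box that performs an unknown unitary $U$ may be available only before the data to be processed exist. A learning machine calls the box $N$ times, keeps a memory, and later uses the memory to imitate $U$ on a new input. How elaborate must such a machine be?

Bisio, Chiribella, D'Ariano, Facchini and Perinotti [1] answered this question for unitaries drawn uniformly from a group. The calls can be made in parallel, and the memory can be measured, with no loss of fidelity. They left open the case of unitaries that do not form a group, with Grover's oracle as an example.

Several special cases have since been analyzed. A quantum memory helps in learning a rotation about an unknown axis [2] and in storing isometries [3], but not in the deterministic retrieval of one of two equiprobable qubit unitaries [4]. Measuring a program state before using it can cost a factor that grows with the dimension [5]. For the full unitary group, parallel estimation is also efficient in diamond norm [6,7].

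The closest general result is due to Huang, Kueng and Preskill [8], and concerns the prediction of a real-valued function of a classical input. A quantum learner that reaches mean squared error $\varepsilon$ with high probability can be replaced by a classical one with error $O(\varepsilon)$, using $O(\varepsilon^{-1}\log d)$ times as many examples. They show that this relation is tight, and that the gap can be exponential for worst-case error. Their argument covers the set of possible targets by a finite net. Selection from a finite list of unitaries is likewise understood [9], and so is the choice of the best quantum program for a known unitary [10]. In the problem of Ref. [1], however, the hypothesis is itself a quantum state. It is used only once, it may have exponentially many parameters, and its fidelity may be far from one.

Here we show that the simple architecture remains nearly optimal for every prior. Separate prepare-and-measure tests reproduce the average infidelity $\varepsilon$ of any machine to within $\delta$, with
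$$
n=O\!\left(N\,\frac{\varepsilon+\delta}{\delta^2}\,\log d\right)
\tag{1}
$$
examples. At fixed $\delta$, therefore, entanglement, sequential calls and quantum memory together save at most a factor proportional to the number of qubits. The retrieval in this result is a classically chosen channel, which need not be unitary.

We then prove that Eq. (1) is optimal in all four parameters when $N\ge2$, $\delta\le\varepsilon/16$ and $d$ exceeds a fixed power of $N/\delta$. The lower bound uses Boolean phase oracles, and holds even if the parallel machine has arbitrary entanglement and a quantum memory.

For worst-case error the logarithm gives way to powers of $d$. At constant accuracy, $O(d)$ copies of any sufficiently accurate memory state suffice to estimate the stored unitary, although a unitary has $d^2$ parameters. This factor is necessary. Parallel storage followed by measurement can lose the whole factor $d^2$. All our results count examples, and make no claim about computation time.

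Section II fixes the framework. Section III treats the average fidelity, first proving Eq. (1) and then the matching lower bound. Section IV treats the worst case, and Sec. V concludes.

## II. Notation and theoretical framework

The unknown unitary acts on $\mathbb C^d$, with $d\ge2$. We write $\varphi=|\varphi\rangle\langle\varphi|$ and $|A\rangle\!\rangle=\sum_{ij}A_{ij}|i\rangle|j\rangle$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

A channel $\mathcal C$ has Choi state $J_{\mathcal C}=(\mathcal C\otimes\mathcal I)(|I\rangle\!\rangle\langle\!\langle I|)/d$. For $\mathcal U=U\cdot U^\dagger$ this is $\Phi_U=|U\rangle\!\rangle\langle\!\langle U|/d$. As in Ref. [1], the channel fidelity is
$$
F(\mathcal C,U)=\operatorname{Tr}[J_{\mathcal C}\Phi_U]
=\frac1{d^2}\sum_{i,l}\langle i|U^\dagger\,\mathcal C(|i\rangle\langle l|)\,U|l\rangle ,
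\tag{2}
$$
and $1-F$ is the infidelity.

A machine with $N$ examples consists of a storing board and a retrieving channel $\mathcal R$. The board is any circuit with $N$ calls to $U$ [11]. A memory state $\rho$ produces the channel $\mathcal R_\rho=\mathcal R(\cdot\otimes\rho)$. We denote by $\mathcal C_U$ the channel produced from the examples of $U$, averaged over all internal outcomes.

The machine is *parallel* if the board applies $U^{\otimes N}\otimes I$ to a fixed probe, which can be taken pure. It is *incoherent* if the memory is measured before the new input arrives, and the outcome selects a channel. It is *measure-and-rotate* if, in addition, the selected channel is unitary.

We start from a standard dimension count.

**Lemma 1 (Size of the memory).** *Every machine with $N$ examples can be realized with pure memory states in a space of dimension at most $D_N=\binom{N+d^2-1}{N}$, where*
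$$
\ln D_N\le\min\left\{2N\ln d,\ N\ln\!\big[e(1+d^2/N)\big]\right\}.
\tag{3}
$$

*Proof.* Dilate the operations of the board to isometries, and postpone all measurements and discarding to the retrieval. The memory vector is then a homogeneous polynomial of degree $N$ in the entries of $U$. It lies in the span of its $D_N$ coefficient vectors. Equation (3) follows from $D_N\le d^{2N}$ and $\binom ab\le(ea/b)^b$. ∎

Fix an orthonormal Hermitian basis $\{H_a\}$ of the operators on $\mathbb C^d\otimes\mathbb C^d$. The retrieving channel determines observables $X_a$ of the memory through
$$
J_{\mathcal R_\rho}=\sum_a\operatorname{Tr}[\rho X_a]\,H_a .
\tag{4}
$$
There are $d^4$ of them and they need not commute. Both of our upper bounds rest on the following fact. Related operator estimates were used to bound program sizes in Ref. [12].

**Lemma 2 (Observables of a retrieving channel).** $\sum_aX_a^2\le I$.

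*Proof.* The unnormalized Choi operator of $\mathcal R$ is $R=d\sum_aH_a\otimes X_a^T$, and it satisfies $\operatorname{Tr}_{\rm out}R=I$. Averaging $R$ over conjugation by the $d^2$ Weyl operators on the output gives $I/d$. One term of this average is $R/d^2$, so $0\le R\le dI$ and $R^2\le dR$. Hence
$$
\sum_a(X_a^T)^2=\frac{\operatorname{Tr}_{\rm out,in}R^2}{d^2}\le\frac{\operatorname{Tr}_{\rm out,in}R}{d}=I .\qquad∎
$$

## III. Learning with an arbitrary prior

In this section the fidelity is averaged over an arbitrary probability distribution of unitaries. We first show that the best memory state for a given retrieving channel can be learned from separate tests. We then show that no parallel strategy can improve the order of the resulting bound.

### A. Replacing the storing board by separate tests

A *random test* applies one example to a uniformly random known state $|\alpha\rangle$ and measures the output in a uniformly random basis. From the outcome $|\beta\rangle$ we form
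$$
\hat\Phi=[(d+1)\beta-I]\otimes[(d+1)\alpha^*-I].
$$
This is a classical shadow of the process [13]. We need its first two moments.

**Lemma 3 (Moments of a random test).** *For every $U$ one has $\mathbb E\hat\Phi=\Phi_U$, and $\mathbb E(\operatorname{Tr}[\hat\Phi A])^2\le6\|A\|_2^2$ for every Hermitian $A$.*

*Proof.* The pair $(\beta,\alpha^*)$ has density $d^2\operatorname{Tr}[\Phi_U(\beta\otimes\alpha^*)]$ with respect to the uniform measure. For traceless Hermitian $P,Q$, the second and third moments of that measure give
$$
d\!\int\!\beta\operatorname{Tr}[\beta P]\,{\rm d}\beta=\frac P{d+1},\qquad
d\!\int\!\beta\operatorname{Tr}[\beta P]\operatorname{Tr}[\beta Q]\,{\rm d}\beta=\frac{\operatorname{Tr}[PQ]I+\{P,Q\}}{(d+1)(d+2)} .
$$
The first identity, together with $d\int\beta\,{\rm d}\beta=I$, proves $\mathbb E\hat\Phi=\Phi_U$.

Suppose that both partial traces of $A$ vanish. Write $A=\sum_ka_kP_k\otimes Q_k$, with real $a_k$ and orthonormal traceless Hermitian families $P_k,Q_k$. Then $\mathbb E(\operatorname{Tr}[\hat\Phi A])^2$ is $\big(\frac{d+1}{d+2}\big)^2$ times
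$$
\begin{aligned}
&\sum_{k,l}a_ka_l\operatorname{Tr}\big[\Phi_U\,(\delta_{kl}I+\{P_k,P_l\})\otimes(\delta_{kl}I+\{Q_k,Q_l\})\big]\\
&\qquad=(1+4/d)\|A\|_2^2+2\operatorname{Tr}[\Phi_UA^2]+2\operatorname{Tr}[\Phi_U^\Gamma(A^\Gamma)^2].
\end{aligned}
$$
Here $\Gamma$ is the partial transpose, and we used that both marginals of $\Phi_U$ are $I/d$. Since $\|\Phi_U^\Gamma\|=1/d$, the last expression is at most $(3+6/d)\|A\|_2^2$. The second moment is thus at most $\frac{27}8\|A\|_2^2$.

For $A=P\otimes I$ or $A=I\otimes P$ with $P$ traceless, the second moment is $\frac{d+1}{d^2}\|A\|_2^2\le\frac34\|A\|_2^2$. For $A\propto I$ it is at most $\frac14\|A\|_2^2$. A general $A$ is an orthogonal sum of these four types, so the Cauchy–Schwarz inequality gives the constant $\frac{27}8+\frac34+\frac34+\frac14<6$. ∎

**Theorem 1 (Learning from separate tests).** *Let $\mathcal R$ be a retrieving channel with a $D$-dimensional memory. Suppose that, for a given prior, some choice of memory states $\sigma_U$ has average infidelity at most $\varepsilon$. For every $\delta>0$ and every positive integer*
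$$
n\ge120\,\frac{\varepsilon+\delta}{\delta^2}\,\ln D ,
$$
*an incoherent machine that performs $n$ random tests has average infidelity at most $\varepsilon+\delta$.*

*In particular, $n=\lceil240N(\varepsilon+\delta)\delta^{-2}\ln d\rceil$ tests suffice whenever some machine with $N$ examples has average infidelity at most $\varepsilon$.*

*Proof.* We use matrix exponential weights [14], with a second-order correction centered at the current prediction, in the spirit of Ref. [15].

Fix $U$ and put $\sigma=\sigma_U$. Let $u$ be the coordinate vector of $\Phi_U$ in the basis $\{H_a\}$, and let $\hat u_t$ be that of the $t$-th shadow. Then $|u|=1$, and Lemma 3 gives
$$
\mathbb E\,\hat u_t=u,\qquad\mathbb E\,\hat u_t\hat u_t^T\le6I .
\tag{5}
$$
Set $\theta=\delta/[60(\varepsilon+\delta)]$ and $L_0=0$. From its classical record the machine computes, for $t=1,\dots,n$,
$$
\begin{gathered}
\rho_t=\frac{e^{L_{t-1}}}{\operatorname{Tr}e^{L_{t-1}}},\qquad v_{t,a}=\operatorname{Tr}[\rho_tX_a],\\
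Y_t=\sum_a\hat u_{t,a}(X_a-v_{t,a}I),\qquad L_t=L_{t-1}+\theta Y_t-\tfrac12\theta^2Y_t^2 .
\end{gathered}
$$
It then picks $t$ uniformly at random and applies the known channel $\mathcal R_{\rho_t}$.

For every real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Indeed, $e^{-y+y^2/2}\ge1-y+y^2/2>0$ and $(1-y+y^2/2)(1+y+y^2/2)\ge1$. The Golden–Thompson inequality and $\operatorname{Tr}[\rho_tY_t]=0$ therefore give
$$
\operatorname{Tr}e^{L_t}\le\operatorname{Tr}e^{L_{t-1}}\left(1+\tfrac12\theta^2\operatorname{Tr}[\rho_tY_t^2]\right).
$$
Iterating, and using $\operatorname{Tr}[\sigma L_n]\le\ln\operatorname{Tr}e^{L_n}$, we obtain
$$
\sum_t\operatorname{Tr}[\sigma Y_t]\le\frac{\ln D}\theta+\frac\theta2\sum_t\operatorname{Tr}[(\rho_t+\sigma)Y_t^2].
\tag{6}
$$

Let $\varepsilon_t=1-u\cdot v_t$ and $\varepsilon_U$ be the infidelities of $\mathcal R_{\rho_t}$ and $\mathcal R_\sigma$. Denote by $\mathbb E_t$ the expectation conditioned on the first $t-1$ tests. Diagonalizing the real symmetric matrix in Eq. (5), we find
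$$
\mathbb E_t\operatorname{Tr}[\sigma Y_t]=\varepsilon_t-\varepsilon_U,\qquad
\mathbb E_tY_t^2\le6Z_t,\qquad Z_t:=\sum_a(X_a-v_{t,a}I)^2 .
$$
By Lemma 2, $|v_t|\le1$ and
$$
\operatorname{Tr}[\rho_tZ_t]\le1-|v_t|^2\le1-(u\cdot v_t)^2\le2\varepsilon_t .
$$
The same lemma gives $\sum_a\operatorname{Tr}[\sigma(X_a-u_aI)^2]\le2\varepsilon_U$ and $|u-v_t|^2\le2\varepsilon_t$. Since $(A+B)^2\le2A^2+2B^2$ for Hermitian operators, it follows that
$$
\operatorname{Tr}[\sigma Z_t]\le4\varepsilon_U+4\varepsilon_t .
$$

The infidelity of the new machine on $U$ is $\bar\varepsilon_U=\frac1n\sum_t\mathbb E\,\varepsilon_t$. Taking expectations in Eq. (6), and using $\ln D/(\theta n)\le\delta/2$, gives
$$
(1-18\theta)\,\bar\varepsilon_U\le(1+12\theta)\,\varepsilon_U+\delta/2 .
\tag{7}
$$
Average over the prior. Since $\theta(30\varepsilon+18\delta)\le\delta/2$, the averaged right-hand side is at most $(1-18\theta)(\varepsilon+\delta)$. This proves the first claim, and Lemma 1 gives the second. ∎

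The tests do not depend on the prior or on $\mathcal R$, and Eq. (7) holds separately for every $U$.

**Remark (unitary retrieval).** The machine can instead apply a unitary $\hat U$ that maximizes $F(\mathcal R_{\rho_t},\hat U)$. Then $2(1-\varepsilon_t)\le\|\Phi_U+\Phi_{\hat U}\|=1+|\operatorname{Tr}U^\dagger\hat U|/d$, so $\hat U$ has infidelity at most $4\varepsilon_t$. The same tests therefore give a measure-and-rotate machine with average infidelity at most $4(\varepsilon+\delta)$.

**Remark (inversion and stronger access).** The states $\Phi_{U^\dagger}$, $\Phi_{U^T}$ and $\Phi_{U^*}$ are obtained from $\Phi_U$ by exchanging the two systems, by complex conjugation, or by both. These maps act orthogonally on $u$ and $\hat u_t$, so Theorem 1 also holds for these three targets. If the original board may call $U^\dagger$ and controlled gates, its memory has dimension at most $(2d^2+1)^N$, and only the constant in Eq. (1) changes.

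**Remark (classical programs).** An encoder who knows $U$ can satisfy Eq. (5) with $\hat u_t=\sqrt{\pi/2}\,\operatorname{sgn}(g_t\cdot u)\,g_t$, where the $g_t$ are public standard Gaussian vectors. For a given prior, the $g_t$ can be fixed without increasing the average infidelity. A program of $q$ qubits can thus be replaced by $O(q(\varepsilon+\delta)/\delta^2)$ classical bits, with an average loss of at most $\delta$.

### B. A matching lower bound for parallel storage

We construct a prior on phase oracles $U=\sum_is_i|i\rangle\langle i|$, with $s_i=\pm1$. The fidelity depends on a secret string that is weakly imprinted on many of the signs. A clean copy of the string is kept in a small table, whose address is learned from the first call.

Let $b=\lfloor\frac14\log_2d\rfloor$ and $h=(N-1)b$. Let $k\le2^b$ be a power of two, and let $0<\gamma\le1$. We assume $N\ge2$ and $d\ge16N^2$. Divide the basis labels into:

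- one *key block* of $2^b$ labels;
- $2^b$ *tables*, each made of $N-1$ blocks of $2^b$ labels;
- the *bulk*, made of $k$ regions with $h$ groups each, all groups having the same, largest possible, size;
- fewer than $kh$ unused labels.

The fraction of labels outside the bulk is $\eta\le2N/\sqrt d$. Each region contains the fraction $w=(1-\eta)/k$.

Draw a key $\kappa\in\{0,1\}^b$ and a secret $x\in\{\pm1\}^h$ uniformly. The signs in the key block are $(-1)^{\kappa\cdot z}$, for $z\in\{0,1\}^b$. The $N-1$ blocks of table $\kappa$ encode the $N-1$ consecutive $b$-bit pieces of $x$ in the same way. The first $\log_2k$ bits of $\kappa$ select an *active* region. Given $(\kappa,x)$, its signs are independent, with mean $\gamma x_j$ in group $j$. All remaining signs are $+1$. We write $\bar s_i=\mathbb E[s_i|\kappa,x]$.

A sequential machine finds $\kappa$ with one call, by the Bernstein–Vazirani algorithm [16]. It finds $x$ in a second round of $N-1$ calls, and later applies the signs $\operatorname{sgn}\bar s_i$. By Jensen's inequality its average fidelity satisfies
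$$
F_{\rm seq}\ge(1-w+w\gamma)^2 .
\tag{8}
$$

**Lemma 4 (Fidelity of parallel storage).** *For this prior, every parallel machine with $n\ge1$ examples has average fidelity*
$$
F_{\rm par}\le(1-w)^2+w\gamma\left[4\sqrt{\frac{\gamma^2n}{kh}+\frac n{2^b}}+2\eta+\frac1h\right]+4\sqrt{\frac nd}.
\tag{9}
$$

*Proof.* Decompose the probe according to the set $T$ of labels that occur an odd number of times in the $n$ query registers. The components $|v_T\rangle$ are orthogonal, $|T|\le n$, and the memory state is
$$
|\varphi_s\rangle=\sum_T\Big(\prod_{i\in T}s_i\Big)|v_T\rangle .
$$
The weights $p_i=\sum_{T\ni i}\langle v_T|v_T\rangle$ do not depend on $U$, and $\sum_ip_i\le n$.

By Eq. (2), $F_{\rm par}=d^{-2}\sum_{i,l}\mathbb E\big[s_is_l\operatorname{Tr}[\varphi_sB_{il}]\big]$, where $B_{il}$ is defined by $\operatorname{Tr}[\rho B_{il}]=\langle i|\mathcal R(|i\rangle\langle l|\otimes\rho)|l\rangle$. Channels contract the trace norm, so $\|B_{il}\|\le1$.

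We first replace the target signs by their means. For $i\ne l$, delete from $|\varphi_s\rangle$ all components with $i\in T$ or $l\in T$. This changes $\varphi_s$ by at most $2\sqrt{p_i+p_l}$ in trace norm. Given $(\kappa,x)$, the remainder is independent of $s_is_l-\bar s_i\bar s_l$, which has mean zero and variance at most one. Replacing $s_is_l$ by $\bar s_i\bar s_l$ therefore changes the $(i,l)$ term by at most $2\sqrt{p_i+p_l}$. Including the diagonal terms, the total change is at most $2\sqrt{2n/d}+1/d\le4\sqrt{n/d}$. With $\rho_{\kappa x}=\mathbb E[\varphi_s|\kappa,x]$ we get
$$
F_{\rm par}\le\frac1{d^2}\sum_{i,l}\mathbb E_\kappa\Big|\mathbb E_x\,\bar s_i\bar s_l\operatorname{Tr}[\rho_{\kappa x}B_{il}]\Big|+4\sqrt{\frac nd}.
\tag{10}
$$

Next we flip one coordinate at a time, as in Assouad's method [17]. Let $x^j$ be $x$ with its $j$-th sign reversed, and put $\beta_{\kappa j}=\mathbb E_x\frac12\|\rho_{\kappa x}-\rho_{\kappa x^j}\|_1$. For fixed $\kappa$, the pairs in Eq. (10) fall into three classes.

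1. Pairs with no active label contribute at most $(1-w)^2$.
2. Pairs inside one active group, and pairs with one active label and one label outside the bulk, contribute at most $w\gamma(1/h+2\eta)$.
3. In any other pair, one label lies in an active group $j$ and the other lies elsewhere in the bulk. Reversing $x_j$ reverses $\bar s_i\bar s_l$, so the term is at most $\gamma\beta_{\kappa j}$. These pairs contribute at most $2w\gamma\,\mathbb E_j\beta_{\kappa j}$.

It remains to bound $\beta_{\kappa j}$. Attach one auxiliary qubit to each label, and put $|e_i\rangle=\bar s_i|0\rangle+\sqrt{1-\bar s_i^2}\,|1\rangle$. Then
$$
|\Psi_{\kappa x}\rangle=\sum_T|v_T\rangle\otimes\bigotimes_{i\in T}|e_i\rangle\otimes\bigotimes_{i\notin T}|0\rangle
$$
purifies $\rho_{\kappa x}$, because the auxiliary vectors for $T$ and $T'$ have overlap $\prod_{i\in T\triangle T'}\bar s_i$.

Let $o_i$ be the overlap between the vectors $|e_i\rangle$ for $x$ and for $x^j$. It equals $1-2\gamma^2$ in the active group $j$, it is $\pm1$ in table $\kappa$, and it is $1$ elsewhere. Use the orthogonality of the $|v_T\rangle$ and the inequality $1-\prod o_i\le\sum(1-o_i)$, valid on $[-1,1]$. This gives
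$$
1-\langle\Psi_{\kappa x}|\Psi_{\kappa x^j}\rangle\le2\gamma^2\!\!\sum_{i\in\text{active group }j}\!\!p_i\ +\ 2\!\sum_{i\in\text{table }\kappa}\!p_i .
$$
The squared trace distance is at most twice the left-hand side. The weights $p_i$ do not depend on $\kappa$, so averaging yields
$$
\mathbb E_{\kappa,j}\,\beta_{\kappa j}\le2\sqrt{\gamma^2n/(kh)+n/2^b}.
$$
Adding the three contributions proves Eq. (9). ∎

**Theorem 2 (Cost of parallel storage).** *There are universal constants $c,C>0$ such that the following holds for every $N\ge2$.*

*(i) Let $0<\varepsilon\le1$, $0<\delta\le\varepsilon/16$ and $d\ge(N/\delta)^C$. For some prior on phase oracles, a measure-and-rotate machine with $N$ examples has average infidelity $\varepsilon_0\le\varepsilon$, while every parallel machine with*
$$
n\le c\,N\,\frac\varepsilon{\delta^2}\,\ln d
$$
*examples has average infidelity greater than $\varepsilon_0+\delta$.*

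*(ii) Let $d\ge N^C$. Some prior on phase oracles can be learned perfectly from $N$ examples, while every parallel machine with $n\ge1$ examples has average fidelity $O\big(\sqrt{n/(N\ln d)}\big)$.*

*The parallel machines may use arbitrary entanglement and coherent retrieval.*

*Proof.* (i) Take the power of two with $2/\varepsilon\le k<4/\varepsilon$, and let $\gamma=4k\delta\le1$. For large $C$ we have $k\le2^b$. Moreover $w\le\varepsilon/2$ and $w\gamma=4\delta(1-\eta)$. Equation (8) gives
$$
F_{\rm seq}\ge(1-w)^2+w\gamma\ge1-\varepsilon .
$$
Suppose that $n\le2^{-16}h\varepsilon/\delta^2$. Then $\gamma^2n/(kh)\le2^{-10}$ and $n\le d^{2/C}\log_2d$. Since $d\ge32^C$, the quantities $\eta$, $1/h$, $n/2^b$ and $\delta^{-1}\sqrt{n/d}$ tend to zero as $C$ grows, uniformly in the other parameters.

Fix $C$ so large that $\eta\le1/4$, the bracket in Eq. (9) is at most $1/4$, and the last term of Eq. (9) is at most $\delta/2$. Then
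$$
F_{\rm seq}-F_{\rm par}\ge3\delta(1-\eta)-\delta/2>\delta .
$$
For large $C$ we also have $h\ge(N\ln d)/8$, so we can take $c=2^{-19}$.

(ii) Take $k=\gamma=1$. The sequential machine now knows every sign. For large $C$ we have $h\le2^b$ and $1-w=\eta\le1/h$, and Eq. (9) gives $F_{\rm par}=O(\sqrt{n/h})$. ∎

Already for $N=2$, part (ii) shows that the optimality of parallel storage fails completely without a group. Two sequential examples can give fidelity one while $o(\log d)$ parallel examples give vanishing fidelity. By Theorem 1, this is the largest gap of its kind.

## IV. Learning in the worst case

We now require good performance for every input and for every unitary in a known set $\mathsf S$. The error is
$$
\varepsilon_\diamond=\sup_{U\in\mathsf S}\tfrac12\|\mathcal C_U-\mathcal U\|_\diamond .
$$
We will use that $\frac12\|\mathcal U-\mathcal V\|_\diamond\le\|V-zU\|$ for every phase $z$.

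### A. The cost of measuring the memory

**Theorem 3 (Estimating a stored unitary).** *Suppose that a machine with $N$ examples has error $\varepsilon_\diamond$ on $\mathsf S$. For every integer $k\ge1$, a measure-and-rotate machine with $kN$ examples has error at most*
$$
4\varepsilon_\diamond+2\sqrt{d/k}.
$$
*It acts by measuring $k$ copies of the original memory, and it is parallel if the original machine is.*

*Proof.* First let $\mathsf S$ be finite, with an arbitrary prior $p_U$. Let $\sigma_U$ be the state of the $k$ copies, and put $\sigma=\sum_Up_U\sigma_U$. Obtain an estimate $V$ from the square-root measurement $\{p_V\sigma^{-1/2}\sigma_V\sigma^{-1/2}\}$ on the support of $\sigma$. The joint distribution of $(U,V)$ is symmetric.

We recall the known mean-square property of this measurement [18], with its proof. For a real function $f$ put $T=\sum_Up_Uf(U)\sigma_U$. For any observable $X$, expand $\|\sigma^{-1/4}T\sigma^{-1/4}-\sigma^{1/4}X\sigma^{1/4}\|_2^2\ge0$ and use $\operatorname{Tr}[(X\sigma^{1/2})^2]\le\operatorname{Tr}[\sigma X^2]$. The result is
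$$
\mathbb E f(U)f(V)=\operatorname{Tr}[(T\sigma^{-1/2})^2]\ge2\operatorname{Tr}[TX]-\operatorname{Tr}[\sigma X^2].
$$
Consequently
$$
\mathbb E\,[f(U)-f(V)]^2\le2\sum_Up_U\operatorname{Tr}\big[\sigma_U(X-f(U)I)^2\big].
$$
Take for $X$ the average of $X_a$ over the $k$ copies, and for $f(U)$ its expectation. Summing over $a$ and applying Lemma 2 gives
$$
\mathbb E\,\|J_{\mathcal C_U}-J_{\mathcal C_V}\|_2^2\le2/k .
\tag{11}
$$

To pass to the diamond norm, diagonalize $U^\dagger V=\sum_iz_i|i\rangle\langle i|$ and define
$$
A_{ij}=\langle i|U^\dagger(\mathcal C_U-\mathcal C_V)(|i\rangle\langle j|)\,U|j\rangle .
$$
The accuracy of the original machine implies $|A_{ij}-(1-z_i\bar z_j)|\le4\varepsilon_\diamond$. The $A_{ij}$ are the matrix elements of $d(J_{\mathcal C_U}-J_{\mathcal C_V})$ between the orthonormal vectors $U|i\rangle\otimes|i^*\rangle$. Some column $j$ therefore satisfies $\sum_i|A_{ij}|^2\le d\|J_{\mathcal C_U}-J_{\mathcal C_V}\|_2^2$. For this $j$,
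$$
\|V-z_jU\|=\max_i|1-z_i\bar z_j|\le4\varepsilon_\diamond+\sqrt d\,\|J_{\mathcal C_U}-J_{\mathcal C_V}\|_2 .
$$
By Eq. (11), $\mathbb E\frac12\|\mathcal U-\mathcal V\|_\diamond\le4\varepsilon_\diamond+\sqrt{2d/k}$.

The expected distance is bilinear in the prior and the measurement. By the minimax theorem, one measurement achieves this bound for every $U\in\mathsf S$. By convexity, applying its estimate gives a channel within the same distance of $\mathcal U$.

If $\mathsf S$ is infinite, apply this result to a finite $\zeta$-net of $\mathsf S$ in operator norm. The error on $\mathsf S$ grows by at most $(kN+1)\zeta$, which is below $(2-\sqrt2)\sqrt{d/k}$ for small $\zeta$. ∎

### B. Parallel storage followed by measurement

For $n\ge2d(d-1)$, a parallel measure-and-rotate machine with $n$ examples learns every unitary with $\varepsilon_\diamond=O(d^4/n^2)$ [6, Theorem 2]. At constant error, no set can thus require more than $O(d^2)$ such examples. We construct a set that requires this many, although two rounds and a quantum memory reduce the number to a constant.

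The set is closed under small perturbations that the machine is not required to reproduce. The next lemma shows that such perturbations limit the sensitivity of every parallel probe. Its proof uses the relation between entropy growth and Fisher information known as de Bruijn's identity; see Ref. [19] for a quantum version.

Let $\{G_a\}$ be an orthonormal Hermitian basis of the operators on $\mathbb C^d$. Let $G^{(n)}$ denote the sum of $G$ over the $n$ query registers. Identities on the ancilla are omitted.

**Lemma 5 (Smoothing a parallel probe).** *Let $0<r\le1/4$, and let $|\varphi\rangle$ be a probe for $n$ parallel examples. There is a random unitary $W$, with $\|W-I\|\le r$ except with probability at most $e^{-d}$, such that $\rho=\mathbb E[W^{\otimes n}\varphi W^{\dagger\otimes n}]$ satisfies*
$$
Q:=\sum_aq(G_a)\le\frac{500\,d\ln D_n}{r^2},\qquad q(G):=\big\|[G^{(n)},\sqrt\rho\,]\big\|_2^2 .
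\tag{12}
$$

*Proof.* Let $W_t$ be Brownian motion on the unitary group,
$$
{\rm d}W_t=i\sum_aG_aW_t\,{\rm d}B_a-\tfrac d2W_t\,{\rm d}t,\qquad W_0=I,
$$
and put $\tau=r^2/(1000d)$. The averaged probe $\rho_t$ obeys $\dot\rho_t=-\frac12\sum_a[G_a^{(n)},[G_a^{(n)},\rho_t]]$.

The span of the orbit of $|\varphi\rangle$ is invariant and has dimension at most $D_n$. For $t>0$ the state $\rho_t$ is invertible on this span, because the law of $W_t$ has full support. In an eigenbasis of $\rho_t$, the derivative of its entropy is
$$
\frac12\sum_{a,i,l}|\langle i|G_a^{(n)}|l\rangle|^2(\lambda_i-\lambda_l)(\ln\lambda_i-\ln\lambda_l)
\ \ge\ 2\sum_a\big\|[G_a^{(n)},\sqrt{\rho_t}\,]\big\|_2^2 ,
$$
where we used $(x-y)(\ln x-\ln y)\ge4(\sqrt x-\sqrt y)^2$. The entropy starts at zero and never exceeds $\ln D_n$. At some $t\in(0,\tau)$ its derivative is therefore at most $\tau^{-1}\ln D_n$. Taking $W=W_t$ gives Eq. (12).

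To bound $\|W-I\|$, note that $M_t=e^{td/2}W_t$ is a martingale. For unit vectors $|\alpha\rangle,|\beta\rangle$ one has $\sum_a|\langle\alpha|G_a|\beta\rangle|^2=1$. Hence $\operatorname{Re}\langle\alpha|(M_t-I)|\beta\rangle$ has quadratic variation at most $\tau e^{\tau d}$. It exceeds $r/4$ with probability at most $\exp[-r^2/(32\tau e^{\tau d})]\le e^{-30d}$.

Take a union bound over pairs from a $\frac14$-net of the unit sphere with at most $9^{2d}$ points. Except with probability $9^{4d}e^{-30d}\le e^{-d}$, we get $\|M_t-I\|\le r/2$. Finally, $\|M_t-W_t\|=e^{td/2}-1\le r/2$. ∎

Let $m=\lfloor(d-2)/3\rfloor$. Choose orthonormal vectors $|0\rangle$, $|1\rangle$ and $|a_j\rangle,|b_j\rangle,|c_j\rangle$ for $j=1,\dots,m$. For $x\in\{\pm1\}^m$ and $\kappa\in\{1,\dots,m\}$ define
$$
|x\rangle=\frac1{\sqrt m}\sum_jx_j|c_j\rangle,\qquad
|w_{\kappa x}\rangle=\frac{|b_\kappa\rangle-|x\rangle}{\sqrt2},\qquad
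V_{\kappa x}=P_\kappa(I-2w_{\kappa x}),
$$
where $P_\kappa$ exchanges $|0\rangle$ with $|a_\kappa\rangle$ and fixes their orthogonal complement. Thus $V_{\kappa x}|0\rangle=|a_\kappa\rangle$ and $V_{\kappa x}|b_\kappa\rangle=|x\rangle$. Our set is
$$
\mathsf S_r=\{V_{\kappa x}W:\ \kappa,\ x\text{ arbitrary},\ W\text{ unitary},\ \|W-I\|\le r\}.
$$

**Theorem 4 (Maximal worst-case separation).** *Fix $0<r\le1/4$ and let $d\to\infty$. On the set $\mathsf S_r$:*

*(i) for every $N\ge2$, a machine with a quantum memory and $N$ examples, called in two rounds, has $\varepsilon_\diamond\le4r+2/\sqrt N$;*

*(ii) every incoherent machine with $\varepsilon_\diamond\le1/2$ uses $\Omega(d)$ examples;*

*(iii) every parallel incoherent machine with $\varepsilon_\diamond\le1/2$ uses $\Omega(d^2)$ examples, with a constant depending on $r$.*

*Proof.* (i) Apply $U$ to $|0\rangle$ and measure. This gives $\kappa$ with probability at least $1-r^2$. Apply each remaining example to $(|1\rangle-|b_\kappa\rangle)/\sqrt2$, and exchange $|1\rangle$ with $|b_\kappa\rangle$ in the output. This gives $N-1$ copies of a vector $|\tilde w\rangle$ within distance $r$ of $|w_{\kappa x}\rangle$.

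For retrieval, we use the standard simulation of a reflection from copies of its axis [20]. Apply $I-2\Pi$ to the input and the copies, where $\Pi$ projects on the symmetric subspace, and then apply $P_\kappa$ to the input register. For a unit vector $|\psi\rangle\perp|\tilde w\rangle$, the vector $\Pi|\psi\rangle|\tilde w\rangle^{\otimes(N-1)}$ has norm $1/\sqrt N$. The first step therefore implements $I-2\tilde w$ with error at most $2/\sqrt N$, also in the presence of a reference system. Since $\|P_\kappa(I-2\tilde w)-U\|\le3r$, the total error is at most $r^2+3r+2/\sqrt N$.

(ii) Let $y$ be the outcome of an incoherent machine with $n$ examples, and let $\omega_{y\kappa}$ be its output on the input $|b_\kappa\rangle$. For every $U=V_{\kappa x}W\in\mathsf S_r$,
$$
\mathbb E_y\langle x|\omega_{y\kappa}|x\rangle\ge|\langle x|U|b_\kappa\rangle|^2-\tfrac12\ge\tfrac12-r^2\ge\tfrac7{16}.
\tag{13}
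$$
Fix $\kappa$ and $W=I$, and draw $x$ uniformly. By Eq. (13), the event $\langle x|\omega_{y\kappa}|x\rangle\ge1/4$ has probability at least $1/4$.

For a fixed state $\omega$ we have $\langle x|\omega|x\rangle=x^TMx/m$, where $M_{jl}=\operatorname{Re}\langle c_j|\omega|c_l\rangle$ is positive semidefinite with trace at most one. For a real unit vector $v$ and a standard Gaussian variable $g$,
$$
\mathbb E_xe^{(v\cdot x)^2/4}=\mathbb E_g\mathbb E_xe^{g\,v\cdot x/\sqrt2}\le\mathbb E_ge^{g^2/4}=\sqrt2 .
$$
By convexity $\mathbb E_xe^{x^TMx/4}\le\sqrt2$. Hence $\langle x|\omega|x\rangle\ge1/4$ for at most a fraction $\sqrt2e^{-m/16}$ of the strings.

The purified memory vectors are polynomials of degree at most $2n$ in $x$. They span a space of dimension $D\le\sum_{i\le2n}\binom mi$. Bounding every memory state by the projector on this space, and summing over outcomes, gives $1/4\le\sqrt2De^{-m/16}$. Since $D\le(em/2n)^{2n}$ for $2n\le m$, this forces $n=\Omega(m)$.

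(iii) Draw $\kappa$ and $x$ uniformly, and draw $W$ independently from Lemma 5, applied to the probe of the machine. Because the storage is parallel, the memory averaged over $W$ is
$$
\rho_{\kappa x}=V_{\kappa x}^{\otimes n}\,\rho\,V_{\kappa x}^{\dagger\otimes n}.
$$
Let $\beta=\mathbb E_{\kappa,x,j}\frac12\|\rho_{\kappa x}-\rho_{\kappa x^j}\|_1$, and define $\alpha\in(0,\pi/4]$ by $\sin\alpha=(2m)^{-1/2}$.

The operator $V_{\kappa x}^\dagger V_{\kappa x^j}$ is a product of two reflections whose axes make the angle $2\alpha$. It is therefore the rotation $e^{\pm4i\alpha G}$, with
$$
G=\frac1{\cos\alpha}\Big[G(c_j,b_\kappa)-\frac1{\sqrt m}\sum_{l\ne j}x_lG(c_j,c_l)\Big],\qquad
G(e,f)=\frac{i(|e\rangle\langle f|-|f\rangle\langle e|)}{\sqrt2}.
$$
Since $\frac12\|\rho-\rho'\|_1\le\|\sqrt\rho-\sqrt{\rho'}\|_2$, the trace distance between $\rho_{\kappa x}$ and $\rho_{\kappa x^j}$ is at most $4\alpha\sqrt{q(G)}$.

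The function $q$ is a nonnegative quadratic form with trace $Q$. Its cross terms vanish on averaging over $x$. The operators $G(c_j,b_\kappa)$ and $G(c_j,c_l)$ with $j<l$ are orthonormal, so $\mathbb E\,q(G)\le2Q/(m^2\cos^2\alpha)$. Using $\alpha^2/\cos^2\alpha\le2/m$ and Eq. (12), we obtain
$$
\beta^2\le\frac{64Q}{m^3}=O\!\left(\frac{\ln D_n}{r^2d^2}\right).
\tag{14}
$$

Let $M$ be the matrix associated with $\omega_{y\kappa}$ as in part (ii), and put $f_j=\sum_{l\ne j}M_{jl}x_l$. Then
$$
\langle x|\omega_{y\kappa}|x\rangle\le\frac1m+\frac1m\sum_jx_jf_j,\qquad\sum_jf_j^2\le m,
$$
the second inequality because $\|M-\operatorname{diag}M\|\le1$.

Let $\mu_j$ be the expectation of $x_j$ conditioned on $y$, $\kappa$ and the other coordinates of $x$. These data determine $f_j$, so $\mathbb E\,x_jf_j=\mathbb E\,\mu_jf_j$. Moreover, $\mathbb E|\mu_j|$ is the average total variation distance between the outcome distributions for $x$ and $x^j$. Thus $\frac1m\sum_j\mathbb E\mu_j^2\le\beta$. The Cauchy–Schwarz inequality and Eq. (13) now give
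$$
\tfrac7{16}(1-e^{-d})\le\mathbb E\langle x|\omega_{y\kappa}|x\rangle\le\frac1m+\sqrt\beta .
$$
By Eq. (14), $\ln D_n=\Omega(r^2d^2)$. The second bound in Eq. (3) then forces $n=\Omega(d^2)$. ∎

For small constant $r$, parts (i) and (ii) show that the factor $d$ in Theorem 3 cannot be reduced. They are the black-box counterpart of the separation in Ref. [5], and Theorem 3 shows that no set of unitaries gives a larger one. Part (iii) shows that parallel storage with measurement can be as costly on an easily learned set as on the whole unitary group.

## V. Conclusions

We have determined how far the optimality of parallel storage and classical memory extends beyond groups. For the average fidelity it survives for every prior, up to a loss $\delta$ and a factor $O((\varepsilon+\delta)\delta^{-2}\log d)$ in the number of examples. In the parameter range of Theorem 2 this factor is optimal, and parallel storage alone accounts for it. At constant worst-case error, with the change of accuracy stated in Theorem 3, the largest cost of a classical memory is $\Theta(d)$. The largest cost of both simplifications together is $\Theta(d^2)$.

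The worst-case cost of parallel storage with coherent retrieval remains open. Theorems 3 and 4(iii) imply that such a machine needs $\Omega(d)$ examples to reach error $1/10$ on $\mathsf S_r$, while $O(d^2)$ always suffice. It would also be interesting to find the optimal form of Eq. (1) when $\delta$ is small compared with every fixed power of $1/d$.
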